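# The Moreau–Rockafellar formula on a finite set: order, equilibria and divergent series

Claude

*Autonomous unpublished manuscript*

CONTENTS

Introduction
§ 1. Finite sums
§ 2. Infinite systems
§ 3. Some corollaries
§ 4. Equivalent forms of the duality formula
References

## Introduction

Hoang Tuy [15] derived the Kuhn–Tucker theorem, the Moreau–Rockafellar formula and related propositions from one principle, and presented them as equivalent forms of it. His finite theory ends with Hoffman's circulation theorem, where the duality is combinatorial: only the elementary cocycles, which form what he calls a schema, need be tested. His infinite theory rests on interior points and contains no counterpart of this result.

Our aim is to carry out the same programme for combinatorial duality. We start from an arbitrary stock of functions on a finite set and ask what the Moreau–Rockafellar formula for their finite sums is equivalent to. The answer includes existence theorems for infinite systems in which no continuity or summability is assumed.

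Let $D$ be a finite set with at least two elements, and let $\Phi$ be any family of real functions on finite powers of $D$. A *term* is a non-negative multiple of a member of $\Phi$ in which each place is filled by a variable or by an element of $D$. A *sum* is a finite sum of terms. A *marginal function* has the form $x\mapsto\min_zF(x,z)+\text{const}$, where $F$ is a sum. We assume throughout the normalization

**(E)** every $a\in D$ is the only minimum point of some marginal function $u_a$ of one variable.

Some results need the stronger regularity condition

**(R)** there is a marginal function $\rho$ with $\rho(a,a)<\rho(b,a)$ whenever $b\ne a$.

Condition (R) holds, for instance, if $\Phi$ contains a metric on $D$.

Absorbing weights and constants, write a sum as $F(x)=\sum_i\varphi_i(x_{v_{i1}},\dots,x_{v_{ik_i}})$. The property under study is

**(MR)** for every sum $F$ there are multipliers $t_{ij}:D\to\mathbb R$ with $\sum_{v_{ij}=v}t_{ij}=0$ for each variable $v$ and
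$$\min F=\sum_i\ \min_{a\in D^{k_i}}\Big[\varphi_i(a)-\sum_jt_{ij}(a_j)\Big].$$

If $D$ is identified with the vertex set of a simplex, this says that the conjugate of the sum agrees at the origin with the convolution of the conjugates.

In § 1 we show that (MR) forces a partial order on $D$ under which minimum points depend monotonically on parameters. This order need not be a lattice.

In § 2 we deduce that every finite game whose costs are sums has a pure equilibrium. For arbitrarily many players, with costs that are pointwise limits of marginal functions, we obtain approximate equilibria under a uniform bound on the costs, and exact equilibria under (R). Under (R) we also prove that every series of terms, however divergent, has a point that is optimal against all changes of finitely many variables.

Applications are given in § 3. One is that, for convex functions satisfying (E), integrality of optimal solutions implies the existence of integral equilibria.

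In § 4 we prove the converses: the order property and each of the existence statements for games and series imply (MR).

The closest earlier work is that of Thapper and Živný [12] and Kolmogorov, Thapper and Živný [5]. For rational data they characterized (MR), which is exactness of the basic linear programming relaxation, by symmetric operations and by the condition (X) of § 1. That part of Theorem 4.1 is theirs, although we include a short proof. Connectivity through two-point minimum sets is used in [12], and a relation on ordered pairs of values like ours appears in [6].

For lattices, monotone minimizers and pure equilibria are classical (Tarski [11], Topkis [13], [14], Milgrom and Roberts [7]). Hirai [4] developed discrete convexity on oriented modular graphs. In those theories the order is given in advance. The new points here are the construction of the order from duality alone, the equilibrium and series theorems in this generality, and their converses.

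Two questions are left open. We do not know whether (R) can be omitted from the exact infinite theorems. Nor do we construct one system of multipliers for a whole series, as is done for countable networks in [2].

We write $\mathcal W(V)$ for the set of marginal functions on $D^V$, and $\mathcal W_n$ when $|V|=n$. Each marginal function depends on finitely many variables. The class is closed under non-negative combinations, substitution of variables or constants, and partial minimization. The linear span of $\mathcal W_n$ is $L_n=\mathcal W_n-\mathcal W_n$. Products of ordered sets are ordered coordinatewise.

## § 1. Finite sums

**1. Faces and edges.** The set of minimum points of a function in $\mathcal W_n$ will be called a *face* of $D^n$. Products, projections and non-empty intersections of faces are faces. The minimum points of $g\in\mathcal W_n$ on the face of $h$ also form a face, namely that of $Kh+g$ for large $K$. By (E), each $x\in D^n$ is the only minimum point of $u_x(y)=\sum_ju_{x_j}(y_j)$.

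A face with two points is an *edge*. If $\{x,y\}$ is an edge, multiples of $u_x$ and $u_y$ show that $g(y)-g(x)$ takes every real value as $g$ ranges over $\mathcal W_n$.

The first lemma is a form of the parametric simplex method.

LEMMA 1.1. *Let $f,f'\in\mathcal W_n$. There is a sequence $x^0,\dots,x^r$, leading from a minimum point of $f$ to a minimum point of $f'$, along which $f'-f$ does not increase. Each $\{x^{j-1},x^j\}$ is an edge, and its two points minimize a common convex combination of $f$ and $f'$.*

Proof. No evaluation functional on $L_n$ is a convex combination of evaluations at other points, because of the functions $u_x$. Hence the functions taking equal values at two given points form a hyperplane of $L_n$. Those taking equal values at three given points form a subspace of codimension two. Denote the latter subspaces by $N_1,N_2,\dots$

The convex cone $\mathcal W_n$ lies in the closure of its interior in $L_n$. Choose an injective $g\in\mathcal W_n$ near $f$. Then choose an injective $g'\in\mathcal W_n$ near $f'$ and outside all the hyperplanes $\mathbb Rg+N_k$. The segment $[g,g']$ misses every $N_k$.

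Follow the lower envelope of the distinct lines $s\mapsto g(y)+s(g'-g)(y)$, $y\in D^n$, for $0\le s\le1$. At each breakpoint exactly two points are minimal, so they form an edge, and the slope decreases. This gives a sequence of the required kind for $g,g'$, without repetitions.

There are only finitely many such sequences. Let $g\to f$ and $g'\to f'$, keeping the sequence fixed and making the breakpoints converge. The assertion follows. ∎

COROLLARY 1.1. *Any two points of a face are joined by a path of edges within that face. A point $x$ minimizes $f\in\mathcal W_n$ provided that $f(x)\le f(y)$ for every edge $\{x,y\}$.*

Proof. For points $x,x'$ in the face of $h$, apply the lemma to $Kh+u_x$ and $Kh+u_{x'}$ with $K$ large.

If $x$ does not minimize $f$, apply it to $u_x$ and $f$. Then $x$ and $x^1$ minimize some $(1-s)u_x+sf$, necessarily with $0<s<1$. Hence $f(x^1)<f(x)$. ∎

Thus the edges serve as a test set, as the schemas do in [15].

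**2. The order.** Consider the condition

**(X)** no set $\{(a,b),(b,a)\}$ with $a\ne b$ is a face of $D^2$.

It will be shown in § 4 to be equivalent to (MR).

THEOREM 1.1. *Assume* (X). *There are a partial order on $D$ and a strictly increasing function $\lambda\in L_1$ such that:*

(i) *$g(a,c)+g(b,d)\le g(a,d)+g(b,c)$ whenever $g\in\mathcal W_2$, $a\le b$ and $c\le d$;*

(ii) *the two points of every edge of every $D^n$ are comparable.*

Proof. An *arc* is an ordered edge $e=(a,b)$ of $D$, and $-e=(b,a)$. For $e'=(c,d)$ put
$$\Delta_g(e,e')=g(a,c)+g(b,d)-g(a,d)-g(b,c).$$
Write $e\sim e'$ if $\Delta_g(e,e')<0$ for some $g\in\mathcal W_2$. We claim that
$$e\sim e'\iff\{(a,c),(b,d)\}\text{ is a face}.\tag{1.1}$$
The implication from right to left is clear. For the other, add to $g$ marginal functions of its separate variables so that $g(a,c)=g(b,d)$ and $g(a,d)=g(b,c)$. This leaves $\Delta_g$ unchanged. Now minimize $g$ on the face $\{a,b\}\times\{c,d\}$.

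The relation $\sim$ is symmetric. By (1.1), intersection and projection show that it is transitive. It is therefore an equivalence relation on the *active* arcs, those related to some arc. Reversal of arcs permutes the classes, and by (X) it fixes none. Choose one class from each pair of opposite classes, and call the arcs of the chosen classes *positive*.

If $e,e'$ are positive, then $\Delta_g(e,e')\le0$ for every $g$, since otherwise $e\sim-e'$. If either arc is inactive, then $\Delta_g(e,e')=0$.

For each positive $e'=(c,d)$ take $g_{e'}$ with $\Delta_{g_{e'}}(e',e')<0$, and set
$$\lambda_0=\sum_{e'}\big[g_{e'}(\cdot,c)-g_{e'}(\cdot,d)\big]\in L_1 .$$
Its increment along a positive arc $e$ is $-\sum_{e'}\Delta_{g_{e'}}(e,e')>0$. Choose an injective $\lambda\in L_1$ so near $\lambda_0$ that it has the same property.

Declare $a\le b$ if $a=b$ or some path of edges leads from $a$ to $b$ with $\lambda$ increasing. This is a partial order. An increasing arc is positive or inactive. So (i) holds for pairs of increasing arcs, and in general by summation along paths.

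Finally, let $\{x,y\}$ be an edge of $D^n$. By projection, each $(x_j,y_j)$ with $x_j\ne y_j$ is an arc. Arcs coming from two different coordinates are related, by (1.1). Hence they all increase or all decrease, which proves (ii). ∎

**3. A monotone choice of minimum points.** Condition (X) remains in force, and we fix the order and $\lambda$.

THEOREM 1.2. *A minimum point $m(f)$ can be assigned to every $f\in\mathcal W_n$, for all $n$, so that:*

(a) *every permutation of the variables that preserves $f$ fixes $m(f)$;*

(b) *if some variables are frozen at their values in $m(f)$, then the other coordinates of $m(f)$ form the point assigned to the resulting function;*

(c) *if $f'-f$ is antitone, then $m(f)\le m(f')$;*

(d) *for $f\in\mathcal W_{n+k}$, the map $z\mapsto m(f(\cdot,z))$ is isotone.*

Proof. Write $\lambda=u-u'$ with $u,u'\in\mathcal W_1$, and put $U(x)=\sum u(x_j)$ and $U'(x)=\sum u'(x_j)$. Minimize successively $f$, $U$ and $U'$. On the resulting face the strictly increasing function $U-U'$ is constant. By Theorem 1.1(ii) this face contains no edge, so by Corollary 1.1 it is a single point $m(f)$. Properties (a) and (b) follow from the definition.

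For (c), add $\varepsilon U+\varepsilon^2U'$ to both functions, with $\varepsilon$ small enough to make $m(f)$ and $m(f')$ their only minimum points. Then add $\delta U$ to the first and $\delta U'$ to the second, with $\delta>0$ small enough to retain these points. The difference is now strictly antitone. Each step of the path in Lemma 1.1 joins comparable points and does not increase this difference. So each step goes upward.

For (d), let $z\le z'$. Theorem 1.1(i), applied to one pair of coordinates at a time, shows that $f(\cdot,z')-f(\cdot,z)$ is antitone. Now use (c). ∎

The order may have neither a least nor a greatest element. The next lemma replaces such an element as the starting point of a monotone iteration.

LEMMA 1.2. *Assume* (X). *There are $w_0,w_1,\ldots\in\mathcal W_1$ and $o\in D$ such that $w_j\to0$, each difference $w_{j+1}-w_j$ is isotone or antitone, and $w_0(a)>w_0(o)+1$ for all $a\ne o$.*

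Proof. Take an injective $w$ interior to $\mathcal W_1$ in $L_1$, and scale it to have the property required of $w_0$. Choose $K>0$ such that $K\lambda-w$ is isotone. Then choose $\eta\in(0,1)$ such that
$$w'=(1-\eta)w+\eta K\lambda\in\mathcal W_1 .$$
Both $w'-w$ and $w'-(1-\eta)w$ are isotone. Put $w_{2j}=(1-\eta)^jw$ and $w_{2j+1}=(1-\eta)^jw'$. ∎

## § 2. Infinite systems

**1. Approximate equilibria.** The set $V$ of variables is now arbitrary. We use a standard fact about ordered sets (cf. [1], [9]).

LEMMA 2.1. *Let $T,T'$ be isotone self-maps of $D^V$ with $T\le T'$ or $T'\le T$. If $T$ has a fixed point, then so has $T'$.*

Proof. By symmetry assume $T\le T'$. The set $P=\{y:y\le T'y\}$ contains the fixed point of $T$. Since $D$ is finite, every non-empty chain in $P$ has a supremum, and this supremum belongs to $P$. By Zorn's lemma $P$ has a maximal element $y$. As $y\le T'y\in P$, we have $T'y=y$. ∎

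A *game* consists of a partition of $V$ into finite blocks and, for each block $B$, a cost $c_B:D^V\to\mathbb R$ in the pointwise closure of $\mathcal W(V)$. Such costs can be discontinuous. An example is the integral of a uniformly bounded family of terms against a finitely additive probability.

A point $x$ is an *$\varepsilon$-equilibrium* if
$$c_B(y)\ge c_B(x)-\varepsilon\,|\{v:y_v\ne x_v\}|$$
whenever $y$ agrees with $x$ outside $B$. For $\varepsilon=0$ it is an *equilibrium*. We call the game *normalized* if changing one variable of $B$ never alters $c_B$ by more than $1$. With unrestricted costs, infinitely many players may have no equilibrium even in mixed strategies [8].

THEOREM 2.1. *Assume* (X). *Every normalized game has an $\varepsilon$-equilibrium for each $\varepsilon>0$. Every game with finitely many variables has an equilibrium.*

Proof. For each $B$ take an ultrafilter $\mathfrak u_B$ on $\mathcal W(V)$ converging pointwise to $c_B$. Let $f^{B,x}$ be the function on $D^B$ obtained from $f$ by freezing the other variables as in $x$. Put $W_j(y)=\sum_{v\in B}w_j(y_v)$, and define
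$$(T_jx)|_B=\lim_{f\to\mathfrak u_B}m\big(f^{B,x}+W_j\big).\tag{2.1}$$
The limit is taken in the finite set $D^B$, and it minimizes $c_B^{B,x}+W_j$.

By Theorem 1.2(d), each $T_j$ is isotone. By (c), the maps $T_j$ and $T_{j+1}$ are comparable, since the direction of the comparison depends only on $j$. Normalization and the choice of $w_0$ show that $T_0$ is constant, with all coordinates equal to $o$.

Lemma 2.1 now gives a fixed point of every $T_j$. It is an $\varepsilon$-equilibrium as soon as the oscillation of $w_j$ is at most $\varepsilon$.

A finite game can be normalized by scaling, and for sufficiently small $\varepsilon$ its $\varepsilon$-equilibria are equilibria. ∎

**2. The regularity condition (R).**

THEOREM 2.2. *Assume* (X) *and* (R). *For every set $V$, every isotone self-map of $D^V$ has a fixed point. Consequently every game has an equilibrium.*

Proof. Scale $\rho$ to have oscillation at most $1$, and put
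$$p_j(a)=m\big(\rho(\cdot,a)+w_j\big).$$
These maps of $D$ are isotone, consecutive ones are comparable, and $p_0$ is constant. By (R), $p_j$ is the identity for large $j$.

Let them act coordinatewise on $D^V$. Given an isotone $T$, apply Lemma 2.1 successively to $p_0T,p_1T,\dots$ After finitely many steps we obtain a fixed point of $T$.

For a game, take for $T$ the map (2.1) with $W_j$ omitted. ∎

**3. Divergent series.** We now seek a point that is optimal on all finite sets of variables at once. Successive elimination of variables reduces this to a single fixed point problem.

THEOREM 2.3. *Assume* (X) *and* (R), *and let $V=\{1,2,\dots\}$. Let $(F_\alpha)$ be any family in $\mathcal W(V)$, and let $\mathfrak u$ be an ultrafilter on its index set. There is $x\in D^V$ such that, for each $k$ and $\mathfrak u$-almost all $\alpha$, the point $x$ minimizes $F_\alpha$ among the points that agree with $x$ beyond the $k$-th coordinate.*

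Proof. Let $R_{k,\alpha}x$ be obtained from $x$ by replacing its first $k$ coordinates with
$$m\big(F_\alpha(\cdot,x_{k+1},x_{k+2},\dots)\big).$$
Put $R_kx=\lim_{\mathfrak u}R_{k,\alpha}x$ and $R_0x=x$. Each $R_k$ is isotone and depends only on the coordinates beyond the $k$-th.

For fixed $x$ we have $R_{k,\alpha}x=R_kx$ for almost all $\alpha$. Theorem 1.2(b) therefore gives
$$R_{k-1}R_kx=R_kx.\tag{2.2}$$

By Theorem 2.2, the map defined by $(Tx)_k=(R_kx)_k$ has a fixed point $x$. Then $R_kx$ agrees with $x$ in all coordinates from the $k$-th onward. Hence $R_{k-1}R_kx=R_{k-1}x$, and (2.2) yields $R_kx=R_{k-1}x$. By induction $R_kx=x$ for every $k$. Thus $R_{k,\alpha}x=x$ for almost all $\alpha$, as required. ∎

Call $x$ *optimal* for a series of terms $\sum f_n$ if
$$\limsup_{N\to\infty}\sum_{n\le N}\big(f_n(y)-f_n(x)\big)\ge0\tag{2.3}$$
for every $y$ that differs from $x$ in finitely many variables. This is Brock's criterion of weak maximality [3], applied to finite changes.

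COROLLARY 2.1. *Under* (X) *and* (R), *every series of terms has an optimal point.*

Indeed, a series involves only countably many variables. Apply Theorem 2.3 to its partial sums and a free ultrafilter.

Remarks. 1. Infinite changes cannot be admitted in (2.3), even for submodular functions on $\{0,1\}$. Take
$$\varphi(0,1)=-1,\qquad\varphi(1,0)=3,\qquad\varphi(0,0)=\varphi(1,1)=0.$$
Ascents and descents of a sequence alternate, so $\sum_{n\ge1}(1-2^{-n})\varphi(x_n,x_{n+1})$ always has a sum in $(-1,+\infty]$. Its infimum is $-1$.

2. Corollary 2.1 has no analogue for arbitrary convex functions on a segment. On $[0,1]$ let
$$f_n(z)=-z+2^{n+1}(z-1+2^{-n})^+ .$$
Then $f_n(1)=1$, whereas $f_n(z)=-z$ for $z<1$ and large $n$. So (2.3) fails for $x=1$, $y=0$, and for all $x<y<1$.

## § 3. Some corollaries

**1. Integrality of equilibria.** Let $C$ be a convex set containing $D$, and let $\Phi$ consist of restrictions of convex functions on powers of $C$. Every sum then extends to $C^V$.

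COROLLARY 3.1. *Assume* (E), *and suppose that every sum attains its infimum over $C^V$ at a point of $D^V$. Then* (X) *holds. Every finite game whose costs are sums has an equilibrium in $D^V$, and this point is also an equilibrium against deviations with values in $C$.*

Proof. Suppose that a sum $H$ has minimum points $(a,b,z)$ and $(b,a,z')$. Their midpoint is also a minimum point, and its first two coordinates agree. Applying the hypothesis to the sum $H(x,x,z)$, we find such a minimum point with coordinates in $D$. This proves (X).

Theorem 2.1 supplies an equilibrium in $D^V$. The last assertion follows by applying the hypothesis to each cost with the other blocks frozen. ∎

For example, take $C=[0,2n]$ and $D=\{0,1,\dots,2n\}$. Admit all functions $\theta(x+y)$ and $\theta(x-y)$, where $\theta$ is convex and piecewise linear with breakpoints at even integers.

Every sum is affine on the cells cut out by the conditions $x_u\pm x_v\in2\mathbb Z$ and $x_v\in\mathbb Z$. The vertices of these cells are integral. To see this, move all non-integral coordinates of a point at equal speed toward, or away from, their nearest even integers. For a short time this preserves every condition that the point satisfies.

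So Corollary 3.1 applies. Also $|x-y|$ verifies (R), so all the results of § 2 hold. The edges of $D$ are the pairs of consecutive integers, and $|x+y-2k|$ shows that $(k-1,k)\sim(k+1,k)$. Up to reversal, the order is therefore the zigzag
$$0<1>2<3>\cdots$$
For $n\ge2$ it has no least or greatest element.

**2. Unordered families.** Define the *size* of a family of non-negative numbers to be its sum if that is finite, and the cardinality of its support otherwise. Infinite cardinals are regarded as exceeding all real numbers.

For a family of terms $(f_i)_{i\in I}$, the *gain* of a change from $x$ to $y$ is the size of $\big((f_i(x)-f_i(y))^+\big)_i$. Its *loss* is the gain of the opposite change.

COROLLARY 3.2. *Assume* (X) *and* (R). *For every family of terms there is a point at which no change of one variable has gain exceeding loss. If the set of variables is countable, the same holds for all changes of finitely many variables.*

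Proof. Consider pairs $(g,l)$ of non-negative families on $I$ in which $g$ has the larger size. We claim that any finitely many such pairs admit a common finite $J\subset I$ with $\sum_Jg_i>\sum_Jl_i$.

First choose $J$ so that $\sum_Jg_i>\sum_Il_i$ for the pairs in which $l$ has finite size. These inequalities survive any enlargement of $J$.

In the remaining pairs $g$ has uncountable size. Treat them in increasing order of that size. At each step add indices from the support of $g$ that avoid the supports of all the given families $l$ of smaller size. Uncountably many such indices exist, so finitely many of them make $\sum_Jg_i$ as large as needed. The earlier inequalities are preserved, and the claim follows.

There is consequently an ultrafilter on the finite subsets of $I$ for which each of these inequalities holds almost everywhere. Put $F_J=\sum_Jf_i$. If gain exceeds loss, then $F_J(y)<F_J(x)$ for almost all $J$.

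For the first assertion apply Theorem 2.2 to $(Tx)_v=\lim_Jm\big(F_J^{\{v\},x}\big)$. For the second apply Theorem 2.3. ∎

If each edge of a graph is charged $1$ when its ends receive the same value in $\{0,1\}$, a point as in the first assertion is an unfriendly partition. Here (X) fails, and Shelah and Milner [10] constructed graphs with no such partition.

**3. Two and three equidistant points.** Let $\Phi$ consist of the discrete metric on $D$, so that (R) holds.

For $|D|=2$ all marginal functions are submodular, and (X) holds. For $D=\{1,2,3\}$ every pair is an edge, and the metric itself gives
$$(1,2)\sim(3,2)\sim(3,1)\sim(2,1).$$
Thus (X) fails. By Corollary 2.1 and Theorem 4.1 below, every series of ferromagnetic Ising terms has an optimal point, while some series of ferromagnetic three-state Potts terms, with external fields, has none.

## § 4. Equivalent forms of the duality formula

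Besides (MR) and (X), consider the following statements.

**(S)** A sum on finitely many variables that is invariant under a group of permutations of them has an invariant minimum point.

**(T)** Some partial order on $D$ has properties (i) and (ii) of Theorem 1.1.

**(N)** Every game with finitely many variables whose costs are sums has an equilibrium.

**(N$_\varepsilon$)** Every normalized game has an $\varepsilon$-equilibrium for each $\varepsilon>0$.

**(N$_\infty$)** Every game has an equilibrium.

**(G)** Every series of terms has an optimal point in the sense of (2.3).

THEOREM 4.1. *Let $\Phi$ be a family of real functions on powers of a finite set, satisfying* (E). *Then* (MR), (S), (X), (T), (N) *and* (N$_\varepsilon$) *are equivalent. Each of* (N$_\infty$) *and* (G) *implies them. If* (R) *holds, all eight statements are equivalent.*

Proof. By §§ 1 and 2, (X) implies (S), (T) and (N$_\varepsilon$). Together with (R) it implies (N$_\infty$) and (G). Clearly (T) implies (X), and each of (N$_\varepsilon$) and (N$_\infty$) implies (N). Five implications remain.

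By linear programming duality, (MR) says that $\min F=\operatorname{lp}(F)$ for every sum. Here $\operatorname{lp}(F)$ is the minimum of $\sum_i\int\varphi_i\,d\mu_i$ over probability measures $\mu_i$ on $D^{k_i}$ whose $j$-th marginals depend only on the variables $v_{ij}$. Always $\operatorname{lp}(F)\le\min F$. The first two steps follow the symmetrization argument of [5].

1) (MR) ⇒ (S). Let $x$ minimize a sum $F$ invariant under $\Gamma$. Let $\bar F$ result from identifying the variables in each orbit. Take for $\mu_i$ the distribution of $(x_{\gamma v_{ij}})_j$, with $\gamma$ uniform in $\Gamma$. These measures are feasible for $\bar F$. Hence $\min\bar F=\operatorname{lp}(\bar F)\le\min F$, and a minimum point of $\bar F$ gives the required point.

2) (S) ⇒ (MR). The feasible measures form a rational polytope, so there is an optimal system with a common denominator $N$. Represent $\mu_i$ as the distribution of the rows of an $N\times k_i$ matrix with columns $c_{ij}\in D^N$.

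Introduce variables indexed by the pairs $(v,c)$, $c\in D^N$, and put
$$F'(z)=\frac1{N!}\sum_{\pi\in S_N}\sum_i\varphi_i\big((z_{(v_{ij},\,c_{ij}\circ\pi)})_j\big).$$
This sum is invariant under $S_N$, and it takes the value $\operatorname{lp}(F)$ at $z_{(v,c)}=c(1)$.

The columns belonging to one variable $v$ are rearrangements of each other. An invariant minimum point therefore gives them a common value $x_v$, and $F(x)\le\operatorname{lp}(F)$.

For the other three steps suppose that (X) fails. Let $H$ be a sum such that $h(x,y)=\min_zH(x,y,z)$ has minimum set $\{(a,b),(b,a)\}$.

3) (S) fails. The sum $H(x,y,z)+H(y,x,z')$ is invariant under the exchange of $(x,z)$ with $(y,z')$. All its minimum points have $x\ne y$.

4) (N) fails. Add to $h(x,y)$ a large multiple of a marginal function of $x$ with minimum set $\{a,b\}$. Every best response $x$ to any $y$ now lies in $\{a,b\}$, and it differs from $y$. Write the resulting function as $\min_zP(x,y,z)$ plus a constant, with $P$ a sum.

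Take three blocks $(x_i,z_i)$, $i\in\mathbb Z_3$, with costs $P(x_i,x_{i+1},z_i)$. An equilibrium would give three distinct elements of $\{a,b\}$.

5) (G) fails. A finite change cannot readjust infinitely many auxiliary variables. We must therefore couple the parts of the construction by actual terms, rather than by $h$.

There is a term $\tau(x,z)$, $z\in D^k$, for which $\delta(z)=\tau(b,z)-\tau(a,z)$ is not constant. Otherwise $h(b,y)-h(a,y)$ would be constant, whereas it changes sign. By Corollary 1.1, applied to the face $D^k$, the function $\delta$ is non-constant on some edge $\{z^0,z^1\}$. After scaling and relabelling, $\delta(z^1)-\delta(z^0)=1$.

The argument for (1.1) shows that $\{(a,z^1),(b,z^0)\}$ is a face. Composing it with $\{(a,b),(b,a)\}$, we find that
$$\mathbf 0=(a,z^0),\qquad\mathbf 1=(b,z^1)$$
form an edge of $D^{1+k}$. Call these two values of $s=(x,z)$ *legal*, and identify them with the numbers $0$ and $1$.

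Choose $e,r,\alpha,\beta\in\mathcal W_{1+k}$ as follows. The function $e$ vanishes at the legal values and is at least $1$ elsewhere. At legal values $r(s)=-s$. Finally, for $s'=(x',z')$, the function
$$q(s,s')=\tau(x,z')+\alpha(s)+\beta(s')$$
equals $ss'$ when both arguments are legal.

Take disjoint groups of variables $s_1,s_2,\dots$, called *sites*, and put
$$G_n=K_n\sum_{j\le n}e(s_j)+\sum_{j\le n}j\,r(s_j)+\sum_{i<j\le n}2j\,q(s_i,s_j),$$
where $K_n$ exceeds by $1$ the oscillation of the rest of $G_n$. This imitates the familiar infinite clique with increasing vertex weights, which has no heaviest independent set.

Every assignment can be changed at one or two sites so that $G_n$ decreases by at least $1$ for all large $n$:

- If some site is illegal, make it legal.
- If all sites are legal and $s_i=s_j=\mathbf 1$ with $i<j$, set $s_j=\mathbf 0$. The change in $G_n$ is at most $j-2j$.
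- If all sites are legal and only $s_j$ equals $\mathbf 1$, move that value to $s_{j+1}$.
- If all sites equal $\mathbf 0$, set $s_1=\mathbf 1$.

Now give each site four finite groups of auxiliary variables, the same for all $n$. Replace $e,r,\alpha,\beta$ at that site by the sums from which they arise, discarding additive constants. This turns $G_n$ into a sum $\tilde G_n$.

Given any point $\xi$, make the change just described and choose the auxiliary variables of the altered sites optimally. The new point $\xi'$ differs from $\xi$ in finitely many variables, and
$$\tilde G_n(\xi')-\tilde G_n(\xi)\le-1\qquad\text{for all large }n.$$

Let the positive integer $m_n$ be at least the total oscillation of the terms of $\tilde G_n$. Form a series by listing, for $n=1,2,\dots$, the terms of $m_n$ consecutive copies of $\tilde G_n/m_n$. An incomplete copy contributes at most $1$ to a partial sum in (2.3). Hence, for the pair $\xi,\xi'$, these partial sums tend to $-\infty$. No point is optimal, and the proof is complete. ∎
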